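# A Counting Proof of Asymptotic Normality for the Two-Sample Text Test on a Fixed Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models are increasingly used to compare collections of documents, and such comparisons need a null distribution. Xu, Qian, Liu and Guo proposed a two-sample statistic built from held-out entropy estimates and derived its normal limit through nonparametric risk bounds for deep networks. This article proves the limit by counting words. The setting is theirs: the dictionary and context window are fixed, the groups share their next-word probabilities, and the fitted model minimizes the training loss over a large ReLU class with a suitable floor on its probabilities. We make explicit a nondegeneracy condition, which holds whenever the score variance stays away from zero, and show that it cannot simply be dropped. The key step shows that the squared errors of the training frequencies, summed over every word of the inference set, tend to zero in probability. The statistic is therefore equivalent to an ordinary two-sample statistic of bounded variables. The proof needs no smoothness assumption, covering number or neural network risk bound. It allows any splitting exponent below one, polynomially growing expected lengths, and any ratio of group sizes.

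## 1 Introduction

Many questions about text are comparisons between two collections, such as reports written before and after a change of policy. A language model reduces each document to one number, its average negative log-probability per word. Because the model is itself estimated from data, the usual two-sample theory does not immediately apply to these scores.

Data splitting is a standard response. Dai, Shen and Pan [1] fit a learner on one part of the data and test on the other. They obtain a normal limit from a Lyapunov condition, a positive limiting variance and an assumed convergence rate for the learner. Xu, Qian, Liu and Guo [2] developed a test of this kind for the neural language model of [3]. Their main result, Theorem 3.3 of [2], states that the studentized difference of two entropy estimates is asymptotically standard normal under the null hypothesis. They separate each estimation error into a fluctuation and a bias, and control the bias through the theory of Bos and Schmidt-Hieber [4].

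That theory combines an oracle inequality for a truncated Kullback–Leibler risk, covering numbers of sparse networks, and softmax approximation of Hölder functions. Related risk bounds have since been obtained in Hellinger distance [5] and for transformers [6]. We know of no other proof of the theorem of [2].

A more elementary line of work uses the finiteness of the alphabet. Transition counts are the classical basis for inference on Markov chains [7], and Billingsley [8] analyzes them by treating the successors of a given state as an independent sample. Zhang et al. [9] interpolate arbitrary values on a finite set with a triangular system of ReLU units. Thrampoulidis [10] and Madden, Fox and Thrampoulidis [11] study when a language model can reproduce the empirical next-word frequencies. We borrow the devices of [8] and [9], with proofs, and the viewpoint of [10, 11].

Three obstacles remain in applying these ideas to the test. First, words are dependent, and the length of a document may depend on its words. Second, some contexts may be rare, and one group may dominate the training data. Third, the variance of a score can shrink as documents grow, so the estimation error must be small on a shrinking scale.

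This article handles all three with one estimate. A context seen $J$ times in training has squared frequency error of order about $1/J$. A random split places only a vanishing multiple of $J$ occurrences of that context in the inference set. The total squared error over the inference words therefore vanishes, and the Cauchy–Schwarz inequality replaces the fitted scores by the true ones. This gives the normal limit for a fixed dictionary and window with shared next-word probabilities, under conditions (C1)–(C4) below on the split, network size, probability floor and score variance.

Section 2 describes the document model. Section 3 states the results and compares their conditions with those of [2]. Section 4 gives two examples concerning the variance, and Section 5 discusses the scope of the argument. Complete proofs are in the Supplementary Materials at the end of the article.

## 2 Problem Definition

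Fix a dictionary $\mathcal V$ of $V\ge2$ words and a window size $r\ge1$, which is called $n$ in [2]. The set of contexts $\mathcal H=\mathcal V^{r-1}$ is finite. A *table* $g$ assigns a probability vector $g(\cdot\mid h)$ on $\mathcal V$ to each $h\in\mathcal H$.

A document is a random sequence $D=(W_1,\dots,W_T)$ of length $T\ge r$. For $t>r$, the context $H_t$ consists of the preceding $r-1$ words. For $t\le r$, as in [2], it lists the other $r-1$ opening words. The groups $k\in\{A,B\}$ are independent, and group $k$ consists of $N_k$ independent documents with law $\mathrm P_k$.

Following the autoregressive model and the invariance assumption of [2], both laws have the same fixed table $g^*$ of conditional probabilities:

$$
\Pr(W_t=w\mid H_t)=g^*(w\mid H_t),\qquad t\le r, \tag{2.1}
$$

$$
\Pr(W_t=w\mid T\ge t,\ W_1,\dots,W_{t-1})=g^*(w\mid H_t),\qquad t>r. \tag{2.2}
$$

Lengths may be deterministic, independent of the words, or decided by a stopping rule. The laws $\mathrm P_k$ may change with the sample size. We assume neither stationarity nor mixing. Write

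$$
T_k=\mathbb E_k[T],\qquad \kappa_k=\mathbb E_k[1/T].
$$

By Jensen's inequality, $1/T_k\le\kappa_k\le1$.

## 3 Two-Sample Text Test

### 3.1 Estimation of the entropy

The score of a document under a table $g$ is

$$
\ell_g(D)=-\frac1T\sum_{t=1}^T\log g(W_t\mid H_t).
$$

Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $\ell_{g^*}(D)$ under $\mathrm P_k$. Thus $\mu_k$ is the length-normalized entropy estimated in [2], and the null hypothesis is $\mu_A=\mu_B$.

Let $c$ be the smallest positive entry of $g^*$. Almost surely, every observed word satisfies $g^*(W_t\mid H_t)\ge c$. In particular, $0\le\ell_{g^*}(D)\le\log(1/c)$.

Each group is split uniformly at random into an inference set of $n_k$ documents and an estimation set of $m_k=N_k-n_k$ documents. Let $J(h,w)$ count the positions with context $h$ and word $w$ in the two estimation sets together, and put $J(h)=\sum_wJ(h,w)$. The fitted model is

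$$
\widehat g\in\operatorname*{argmin}_{g\in\mathcal G}\Big\{-\sum_{h,w}J(h,w)\log g(w\mid h)\Big\}. \tag{3.1}
$$

This is the objective of Algorithm 1 in [2], with equal terms collected.

The class $\mathcal G$ consists of the tables $g(\cdot\mid h)=\operatorname{Softmax}\{f[\mathcal E(h)]\}$ whose entries are at least $e^{-b}$, where $b\ge\max\{2,\log V\}$ is the truncation parameter. Here $\mathcal E(h)$ stacks the embeddings of the words of $h$. The available embeddings include a fixed one that gives distinct words distinct vectors.

The function $f$ ranges over the ReLU networks with shifts of a given architecture, with $L\ge1$ hidden layers of at least $\omega$ units each. As in [4], the parameters are bounded by one in absolute value and at most $s$ of them are nonzero. Removing either restriction does not affect the proofs. The displayed network in [2] omits the shifts. We use them only in the first layer, where a constant embedding coordinate can replace them.

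For the inference documents $d_{k,1},\dots,d_{k,n_k}$, of lengths $T_{k,j}$, define

$$
\widehat\Delta_{k,j}=\ell_{\widehat g}(d_{k,j}),\qquad \Delta^*_{k,j}=\ell_{g^*}(d_{k,j}).
$$

Let $\widehat\mu_k$ and $\widehat\sigma_k^2$ be the sample mean and sample variance, with divisor $n_k$, of the $\widehat\Delta_{k,j}$. The test statistic is

$$
\Lambda_{A,B}=\frac{\widehat\mu_A-\widehat\mu_B}{\sqrt{\widehat\sigma_A^2/n_A+\widehat\sigma_B^2/n_B}}.
$$

### 3.2 Asymptotic behavior of the test statistic

All limits are taken as $n_A,n_B\to\infty$, with $V$, $r$ and $g^*$ fixed. The following conditions apply to both groups.

- **(C1) Split and length.** For some $0<\gamma<1$ and $\tau\ge0$, we have $m_k\gtrsim n_k^{1/\gamma}$ and $T_k\lesssim n_k^\tau$.
- **(C2) Network size.** $\omega/b\to\infty$ and $s/(L+b)\to\infty$.
- **(C3) Probability floor.** The quantity $\varepsilon=\big(e^{-b}-\min_{h,w}g^*(w\mid h)\big)_+$ satisfies $n_kT_k\varepsilon^2\to0$.
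- **(C4) Nondegeneracy.** $\sigma_k^2\gtrsim\kappa_k$, and the variables $Z_{k,j}=(\Delta^*_{k,j}-\mu_k)/\sigma_k$ satisfy Lindeberg's condition:
$$
\lambda_k(x):=\mathbb E\big[Z_{k,1}^2\,\mathbf 1\{|Z_{k,1}|>x\sqrt{n_k}\}\big]\to0\quad\text{for every }x>0.
$$

Condition (C3) is automatic when $g^*$ respects the floor. Since the true scores are bounded, all of (C4) is automatic when $\liminf\sigma_k>0$.

For $J(h)>0$, define the training frequencies and their error by

$$
\widehat p(w\mid h)=\frac{J(h,w)}{J(h)},\qquad a(h)=\sum_w\big|\widehat p(w\mid h)-g^*(w\mid h)\big|.
$$

Set $a(h)=1$ when $J(h)=0$. The first result is deterministic and removes the network from the problem.

**Theorem 3.1.** *Under (C2), for all sufficiently large sample sizes, every minimizer in (3.1) satisfies*

$$
|\widehat g(w\mid h)-g^*(w\mid h)|\le a(h)+V\varepsilon\qquad\text{for all }h,w.
$$

The second result replaces the fitted scores by the true scores. It needs no variance condition.

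**Theorem 3.2.** *In the model of Section 2, under (C1)–(C3),*

$$
\sum_{j=1}^{n_k}\big|\widehat\Delta_{k,j}-\Delta^*_{k,j}\big|=o_p\big(\sqrt{n_k\kappa_k}\big),\qquad k\in\{A,B\}.
$$

**Theorem 3.3 (Main theorem).** *In the model of Section 2, under (C1)–(C4),*

$$
\frac{\widehat\mu_A-\widehat\mu_B-(\mu_A-\mu_B)}{\sqrt{\widehat\sigma_A^2/n_A+\widehat\sigma_B^2/n_B}}\xrightarrow{d}\mathcal N(0,1).
$$

*In particular, $\Lambda_{A,B}\xrightarrow{d}\mathcal N(0,1)$ when $\mu_A=\mu_B$.*

Theorem 3.2 controls the numerator and the denominator together. The central limit theorem is then applied only to the true scores, which do not involve the fitted model.

### 3.3 Comparison with the original conditions

Let $\beta\le1$ be the Hölder index of [2] and $q$ the input dimension. Let $\alpha$ be the index in its small-value condition $\Pr\{g^*(w\mid H_t)\le x\}\le Cx^\alpha$. Put

$$
\rho=\frac{(1+\alpha)\beta}{(1+\alpha)\beta+q}.
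$$

*Split and length.* The assumptions of [2] are $m_k=n_k^{1/\gamma}$ with $0<\gamma<1$, $T_k=o(n_k^\tau)$, and

$$
\gamma<2\rho-2(1-\rho)\tau. \tag{3.2}
$$

The first two already give (C1).

*Network size.* The architectural conditions of [2] are deferred to a supplement that was not available to us. We take them from Theorem 3.3 of [4], whose framework [2] adopts. For training sample size $S\ge m_k$, they include

$$
L\lesssim S^{1-\rho},\qquad \omega\gtrsim S^{1-\rho},\qquad s\asymp S^{1-\rho}\log S.
$$

With $b$ fixed or of order $\log S$, these imply (C2). So does any fully connected architecture whose minimum width tends to infinity, with $b$ fixed.

*Probability floor.* In [2], the conditional probabilities are required to lie in $[e^{-b},1]$, which gives $\varepsilon=0$. One may instead impose the floor on the estimator alone and choose it as in [4], with $e^{-b}\asymp S^{-\beta/((1+\alpha)\beta+q)}$. Condition (C3) still follows:

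- If $\alpha>0$, the small-value condition excludes zeros of $g^*$ at contexts that can occur. The remaining rows may be taken uniform, so $\varepsilon=0$ eventually.
- If $\alpha=0$, then $\rho\le1/2$, and (3.2) gives $\gamma(1+\tau)<2\rho$. Hence $n_kT_k\varepsilon^2\lesssim n_k^{1+\tau-2\rho/\gamma}\to0$.

*Variance.* The main text of [2] assumes $n_k^{-\delta}\mathbb E\widehat\Delta_{k,j}^{2+2\delta}\to0$ for some $\delta>0$, and lists no variance condition. Example 4.2 shows that one is needed. This unstandardized moment bound serves as Lyapunov's condition when the variance stays away from zero, and the two appear together as Assumptions B and C of [1].

Condition (C4) is weaker than such a lower bound, whether it is imposed on $\sigma_k$ or in probability on $\widehat\sigma_k$ (see the end of Section S.3). It also allows the variance to vanish at the order $1/T_k$ for documents of length $T_k$. If $T_k=o(n_k)$, its first part gives $n_k\sigma_k^2\to\infty$, so its Lindeberg part follows from boundedness.

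With the architecture and variance assumptions made explicit in this way, Theorem 3.3 covers the whole parameter range of [2]. When $g^*$ respects the floor, restriction (3.2) and the smoothness and small-value conditions are unnecessary.

## 4 Examples

**Example 4.1 (Long documents).** Let the words be independent with a common positive, nonuniform law $p$, and let lengths be independent of the words. Conditioning on the length gives

$$
\sigma_k^2=\kappa_k\operatorname{Var}\{\log p(W_1)\}.
$$

Thus (C4) holds whenever $T_k=o(n_k)$. For deterministic lengths, $\mathbb EZ_{k,1}^4$ is bounded, so (C4) holds at every growth rate, although $\sigma_k\to0$ as $T_k\to\infty$.

**Example 4.2 (Degenerate scores).** Take $\mathcal V=\{v_1,v_2\}$, $r=1$, $b=2$ and $g^*=(1/2,1/2)$, with $n_A=n_B$ and (C1)–(C2) in force. Documents in group $A$ have one word. Documents in group $B$ stop after the first word if it is $v_2$, and after the second word otherwise. Every true score equals $\log2$, so the null hypothesis holds. Lengths and fitted scores are bounded, so the length and moment conditions of [2] hold too.

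Let $X$ be the proportion of $v_1$ in a document. Its mean is $1/2$ in group $A$ and $3/8$ in group $B$. The fitted score is an affine function of $X$ with slope $\log\{\widehat g(v_2)/\widehat g(v_1)\}$. This slope vanishes only when the two training counts tie, which has probability tending to zero by the central limit theorem. Otherwise $|\Lambda_{A,B}|$ equals the absolute two-sample statistic for $X$. Hence $|\Lambda_{A,B}|\to\infty$ in probability.

Degeneracy can occur for every window size. If $g^*$ is uniform, $V=8$ and $b=\log8$, the fitted table is also uniform and the statistic is $0/0$.

## 5 Discussion

With a fixed dictionary and window, the network is evaluated at finitely many points, and a sufficiently large network can be analyzed as a table of counts. The approximation theory and oracle inequality of [4] are then replaced by a triangular linear system and a count of contexts on the two sides of the split. The architecture enters only in Step 1 of Section S.1, so the proof applies to any model class that realizes exactly the tables above the floor.

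The constants depend on $V$, $r$ and $c$, and the result does not describe accuracy when $V^r$ is comparable to the size of the corpus. Like the theorem of [2], it concerns an exact minimizer of the training loss and groups with shared conditional probabilities. Growing dictionaries and incomplete optimization are not treated here.

## Supplementary Materials

Besides the Markov, Jensen and Cauchy–Schwarz inequalities, we use two classical results.

- **Hoeffding's inequality** [12]. If $Y$ is binomial with parameters $i$ and $p$, then $\Pr(|Y-ip|>y)\le2e^{-2y^2/i}$ for $y>0$.
- **Lindeberg's theorem** [13, Theorem 27.2]. Suppose each row of a triangular array consists of independent centered variables $X_i$ with total variance one. If $\sum_i\mathbb E[X_i^2\mathbf 1\{|X_i|>x\}]\to0$ for every $x>0$, then $\sum_iX_i\xrightarrow{d}\mathcal N(0,1)$.

### S.1 Proof of Theorem 3.1

*Step 1: eventually, $\mathcal G$ contains every table $g$ with entries at least $e^{-b}$.* We use the construction of [9]. Let $x_1,\dots,x_K$ be the embedded contexts under the fixed one-to-one embedding. Choose a small vector $u$, with entries in $[-1,1]$, such that after relabeling the numbers $z_i=u^\top x_i$ satisfy

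$$
z_0:=-1<z_1<\dots<z_K<1.
$$

The values at the $x_i$ of the $K$ units $(u^\top x-z_{l-1})_+$, $1\le l\le K$, form a fixed triangular matrix with positive diagonal. Each function $h\mapsto\log g(w\mid h)$ takes values in $[-b,0]$. It is therefore a linear combination of these units with coefficients bounded by $C_0b$, for a fixed constant $C_0$.

The units are nonnegative, so weights equal to one carry them unchanged to the last hidden layer. In that layer, use $\lceil C_0b\rceil$ copies of each unit and divide its coefficients equally among them. All parameters now lie in $[-1,1]$, and the softmax output is $g$. The network has width $O(b)$ and $O(L+b)$ nonzero parameters, which (C2) eventually permits.

*Step 2: comparison with the frequencies.* The theorem is trivial when $J(h)=0$. For $J(h)>0$, we claim that

$$
\widehat g(w\mid h)\le\max\{\widehat p(w\mid h),\,e^{-b}\}\qquad\text{for every }w. \tag{S.1}
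$$

Suppose this fails at $w$. Both rows sum to one, so some $w'$ has $\widehat g(w'\mid h)<\widehat p(w'\mid h)$. Move a little probability from $w$ to $w'$ in row $h$ of $\widehat g$. By Step 1, the table stays in $\mathcal G$. The loss in (3.1) changes at the rate

$$
J(h)\left\{\frac{\widehat p(w\mid h)}{\widehat g(w\mid h)}-\frac{\widehat p(w'\mid h)}{\widehat g(w'\mid h)}\right\}<0,
$$

contradicting minimality.

By (S.1), $(\widehat g-g^*)_+\le|\widehat p-g^*|+\varepsilon$ at each entry of row $h$. The entries of $\widehat g-g^*$ in this row sum to zero, so each has absolute value at most the sum of their positive parts. That sum is at most $a(h)+V\varepsilon$. $\square$

### S.2 Proof of Theorem 3.2

Fix $k$. Let $I(h)$ count the occurrences of context $h$ in the inference set of group $k$, and put

$$
Q=\sum_hI(h)\,a(h)^2.
$$

Steps 1 and 2 show that $Q\to0$ in probability. Choose $\eta\in(0,1)$ so small that

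$$
\eta(1+\tau)<(1-\eta)\,\frac{1-\gamma}{2\gamma}. \tag{S.2}
$$

*Step 1: frequent contexts are estimated accurately.* Divide the training positions into $r+1$ lists. There is one list for each opening position $t\le r$, and one for all later positions. Read each list document by document, from left to right, revealing each context before its word. By (2.1), (2.2) and the independence of documents, a word with context $h$ has conditional law $g^*(\cdot\mid h)$ given what has been revealed in its list.

Fix a list and a pair $(h,w)$. As in [8], record the successive words with context $h$, and continue with independent draws from $g^*(\cdot\mid h)$ when they run out. Each recorded word has this same law given its predecessors, so the sequence is i.i.d. Let $Y_i$ count $w$ among its first $i$ terms, and put

$$
\xi=\sup_{i\ge1}\ i^{-(1+\eta)/2}\,\big|Y_i-i\,g^*(w\mid h)\big|.
$$

Hoeffding's inequality gives $\Pr(\xi>x)\le2\sum_{i\ge1}e^{-2x^2i^\eta}$. This bound does not depend on the sample size and tends to zero as $x\to\infty$. Hence the sum $R$ of the variables $\xi$ over the finitely many lists and pairs is $O_p(1)$.

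Each list has at most $J(h)$ occurrences of $h$. Adding over lists and words gives $J(h)a(h)\le R\,J(h)^{(1+\eta)/2}$, that is,

$$
a(h)^2\le R^2J(h)^{\eta-1}\qquad\text{whenever }J(h)>0. \tag{S.3}
$$

*Step 2: the inference set receives a small share of each context.* Let $\theta=\sqrt{n_k/N_k}$. By (C1), $\theta\lesssim n_k^{-(1-\gamma)/(2\gamma)}$, so we may assume $\theta\le1/2$.

Let $F(h)\le I(h)+J(h)$ count the occurrences of $h$ in all documents of group $k$. Given these documents, each enters the inference set with probability $\theta^2$, so $I(h)$ has conditional mean $\theta^2F(h)$. By Markov's inequality, with probability at least $1-|\mathcal H|\theta$ we have $I(h)\le\theta F(h)$ for every $h$, and hence

$$
I(h)\le2\theta J(h)\qquad\text{for every }h.
$$

On this event, (S.3) yields

$$
Q\le R^2\sum_{h:\,I(h)>0}I(h)^\eta\Big\{\frac{I(h)}{J(h)}\Big\}^{1-\eta}
\le R^2|\mathcal H|\Big(\sum_{j=1}^{n_k}T_{k,j}\Big)^{\eta}(2\theta)^{1-\eta}.
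$$

The sum of the lengths has mean $n_kT_k\lesssim n_k^{1+\tau}$, so it is $O_p(n_k^{1+\tau})$. By (S.2), $Q=o_p(1)$.

*Step 3: from words to documents.* Condition (C3) implies $\varepsilon\to0$. Thus $\sqrt Q+V\varepsilon\le c/2$ with probability tending to one, and we work on this event.

At an inference position with context $h$ and word $w$, we have $g^*(w\mid h)\ge c$ and $a(h)\le\sqrt Q$. Theorem 3.1 then gives $\widehat g(w\mid h)\ge c/2$. Since the logarithm is $(2/c)$-Lipschitz on $[c/2,1]$,

$$
\big|\log\widehat g(w\mid h)-\log g^*(w\mid h)\big|\le\frac2c\{a(h)+V\varepsilon\}.
$$

Sum over all inference positions, with weight $1/T_{k,j}$ in document $j$. The Cauchy–Schwarz inequality gives

$$
\sum_j\big|\widehat\Delta_{k,j}-\Delta^*_{k,j}\big|
\le\frac2c\bigg\{Q^{1/2}\Big(\sum_j\frac1{T_{k,j}}\Big)^{1/2}+Vn_k\varepsilon\bigg\}.
$$

Here $Q=o_p(1)$, and $\sum_j1/T_{k,j}=O_p(n_k\kappa_k)$ by Markov's inequality. Finally, (C3) and $1/T_k\le\kappa_k$ give $n_k\varepsilon=o(\sqrt{n_k\kappa_k})$. $\square$

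### S.3 Proof of Theorem 3.3

Let $\widetilde\mu_k$ and $\widetilde\sigma_k^2$ be the sample mean and variance of the true scores $\Delta^*_{k,j}$, and let $E_k$ be the sum in Theorem 3.2. Centering is an orthogonal projection, and the Euclidean norm is at most the $\ell^1$ norm. Therefore

$$
|\widehat\mu_k-\widetilde\mu_k|\le\frac{E_k}{n_k},\qquad
|\widehat\sigma_k-\widetilde\sigma_k|\le\frac{E_k}{\sqrt{n_k}}. \tag{S.4}
$$

By Theorem 3.2 and (C4), these bounds are $o_p(\sigma_k/\sqrt{n_k})$ and $o_p(\sigma_k)$, respectively. What remains is the classical two-sample argument. Put $v^2=\sigma_A^2/n_A+\sigma_B^2/n_B$.

*Numerator.* By (S.4),

$$
\frac{\widehat\mu_A-\widehat\mu_B-(\mu_A-\mu_B)}{v}
=\sum_{j=1}^{n_A}\frac{\sigma_A}{n_Av}Z_{A,j}-\sum_{j=1}^{n_B}\frac{\sigma_B}{n_Bv}Z_{B,j}+o_p(1).
$$

The summands are independent and centered, with total variance one. Since $\sigma_k/(n_kv)\le n_k^{-1/2}$, their Lindeberg sum is at most $\lambda_A(x)+\lambda_B(x)\to0$. The displayed quantity therefore converges in distribution to $\mathcal N(0,1)$.

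*Denominator.* Split $Z_{k,j}^2$ according to whether $|Z_{k,j}|\le x\sqrt{n_k}$. The average of the truncated parts has variance at most $x^2$, and the average of the remainders has mean $\lambda_k(x)$. Hence

$$
\mathbb E\Big|\frac1{n_k}\sum_jZ_{k,j}^2-1\Big|\le x+2\lambda_k(x).
$$

As $x>0$ is arbitrary, the left side tends to zero. The average of the $Z_{k,j}$ has mean zero and variance $1/n_k$, so $\widetilde\sigma_k^2/\sigma_k^2\to1$ in probability. By (S.4), the same holds for $\widehat\sigma_k^2/\sigma_k^2$.

The ratio $(\widehat\sigma_A^2/n_A+\widehat\sigma_B^2/n_B)/v^2$ is a convex combination of $\widehat\sigma_A^2/\sigma_A^2$ and $\widehat\sigma_B^2/\sigma_B^2$, so it also tends to one in probability. Slutsky's lemma completes the proof. $\square$

*Remark.* Even without (C4), Theorem 3.2 and (S.4) give $\widehat\sigma_k-\widetilde\sigma_k=o_p(1)$, and $\mathbb E\widetilde\sigma_k^2\le\sigma_k^2$. If $\sigma_k\to0$ along a subsequence, then $\widehat\sigma_k\to0$ in probability along it. So under (C1)–(C3), a positive lower bound in probability on $\widehat\sigma_k$ implies $\liminf\sigma_k>0$ and hence (C4), as stated in Section 3.3.

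## References

[1] B. Dai, X. Shen, and W. Pan, "Significance tests of feature relevance for a black-box learner," *IEEE Transactions on Neural Networks and Learning Systems*, 2022. arXiv:2103.04985.

[2] J. Xu, C. Qian, M. Liu, and F. Guo, "A two-sample test of text generation similarity," arXiv:2505.05269, 2025.

[3] Y. Bengio, R. Ducharme, P. Vincent, and C. Jauvin, "A neural probabilistic language model," *Journal of Machine Learning Research*, vol. 3, pp. 1137–1155, 2003.

[4] T. Bos and J. Schmidt-Hieber, "Convergence rates of deep ReLU networks for multiclass classification," *Electronic Journal of Statistics*, vol. 16, 2022. Numbering follows arXiv:2108.00969.

[5] A. Yara and Y. Terada, "Nonparametric logistic regression with deep learning," arXiv:2401.12482, 2024.

[6] I. Kong, N. Dexheimer, and J. Schmidt-Hieber, "Generalization bounds for transformer-based next-token prediction in a language model," arXiv:2606.13280, 2026.

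[7] T. W. Anderson and L. A. Goodman, "Statistical inference about Markov chains," *Annals of Mathematical Statistics*, vol. 28, pp. 89–110, 1957.

[8] P. Billingsley, "Statistical methods in Markov chains," *Annals of Mathematical Statistics*, vol. 32, pp. 12–40, 1961.

[9] C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals, "Understanding deep learning requires rethinking generalization," *International Conference on Learning Representations*, 2017. arXiv:1611.03530.

[10] C. Thrampoulidis, "Implicit optimization bias of next-token prediction in linear models," arXiv:2402.18551, 2024.

[11] L. Madden, C. Fox, and C. Thrampoulidis, "Next-token prediction capacity: general upper bounds and a lower bound for transformers," arXiv:2405.13718, 2024.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

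[13] P. Billingsley, *Probability and Measure*, 3rd ed. Wiley, 1995.
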